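# Lipschitz Selections of Newton's Iteration with Nearly Shortest Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite system of inequalities and equations in a Hilbert space that has a Lipschitz derivative and satisfies the Mangasarian–Fromovitz condition. We study Newton sequences in which every step is at most $1+\varepsilon$ times as long as the shortest one, and ask how stably such a sequence can be chosen as a function of its starting point in a ball of small radius $r$. In the worst case over systems with fixed bounds on the data, the best Lipschitz constant is $\prod_{k\ge0}\max\{1,r^{2^k}/\sqrt\varepsilon\}$, up to a constant factor and a constant rescaling of $r$. For fixed $r$ this is $(1/\varepsilon)^{\frac12\log_2\log(1/\varepsilon)+O(1)}$. The lower bound is attained by two convex inequalities in the plane, and it holds for the limit of every selection whose iterates are continuous in the starting point. The growth can be superpolynomial even for one fixed system of class $C^\infty$.

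**Key Words.** Newton's method, metric regularity, Mangasarian–Fromovitz condition, Lipschitz selection, lower bound.

**AMS Subject Classification.** 49J53, 49K40, 65J15, 90C31.

## 1 Introduction

Newton's method for the feasibility problem
$$g(x)\le p,\qquad h(x)=q \tag{1}$$
passes from $x_k$ to a solution $x_{k+1}$ of the affine system
$$g(x_k)+Dg(x_k)(x_{k+1}-x_k)\le p,\qquad h(x_k)+Dh(x_k)(x_{k+1}-x_k)=q. \tag{2}$$
This system usually has many solutions, and an arbitrary choice need not lead to convergence. Pshenichnyi [12] and Robinson [13] obtained quadratic convergence by taking the shortest step. Burke and Ferris [6] allowed any step whose length is within a fixed factor of the shortest; see also [8]. When this factor is $1+\varepsilon$, we call the sequence *$\varepsilon$-short*.

The dependence of a whole Newton sequence on the data was studied by Dontchev and Rockafellar [7] under strong regularity, and by Aragón Artacho, Dontchev, Gaydu, Geoffroy and Veliov [1] under metric regularity. For (1), metric regularity is the Mangasarian–Fromovitz condition. By [1, Theorem 4.2], if this condition holds and the derivatives are Lipschitz, then the set of all convergent Newton sequences has the Aubin property in the supremum norm, as a function of the parameter and the starting point. Its modulus with respect to the starting point is zero.

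That theorem does not restrict the lengths of the steps. In this paper we determine how much stability is left when the sequences must be $\varepsilon$-short. The answer is given by
$$\Pi(r,\varepsilon)=\prod_{k=0}^\infty\max\Big\{1,\frac{r^{2^k}}{\sqrt\varepsilon}\Big\},\qquad 0<r<1,\quad 0<\varepsilon\le1 .$$
If exactly $K\ge1$ factors exceed one, then $\Pi=r^{2^K-1}\varepsilon^{-K/2}$ and $\varepsilon<r^{2^K}\le\sqrt\varepsilon$. Hence, for fixed $r$,
$$\Pi(r,\varepsilon)=(1/\varepsilon)^{\frac12\log_2\log(1/\varepsilon)+O(1)}\qquad\text{as }\varepsilon\to0. \tag{3}$$

Section 2 contains the assumptions and the basic convergence estimates. In Section 3 we construct $\varepsilon$-short sequences whose Lipschitz constant in the starting point, on a ball of small radius $r$, is at most $C\,\Pi(Cr,\varepsilon)$.

The main result, Theorem 4.4 in Section 4, is a matching lower bound $\Pi(cr,\varepsilon)$ for two convex inequalities in the plane. It bounds the Lipschitz constant of the computed solution, and the only assumption on the selection is that each iterate is continuous in the starting point. The selection may use complete knowledge of the functions, remember earlier iterates and plan later ones. It follows that a bounded Lipschitz constant can be guaranteed exactly when $r=O(\sqrt\varepsilon)$. On a fixed ball, no bound polynomial in $1/\varepsilon$ is possible.

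In Section 5 we give one system that has the growth (3) as $\varepsilon\to0$. We then show that systems of class $C^\infty$ can reach any prescribed exponent of order $o(\log\log(1/\varepsilon))$. The same lower bounds hold for the Lipschitz constant of the *set* of $\varepsilon$-short sequences, which limits the extension of [1, Theorem 4.2] to that set.

Apart from [1] and [7], the closest earlier results concern a single step or equations alone. The projection onto a moving convex set is Hölder continuous of order $1/2$, while sets of approximate minimizers are Lipschitz continuous (Attouch and Wets [2, 3]). The projection onto a moving polyhedron need not be Lipschitz under the Mangasarian–Fromovitz condition [14], but it is Lipschitz under constant rank assumptions; see [4]. For smooth regular equations, the limit of the shortest-step method is smooth in the starting point (Beyn [5]).

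Multiplying one-step estimates gives only an upper bound for the iteration, since a selection might use its freedom at one step to avoid the sensitive points of the next. We show that in the worst case this cannot be done. We know of no earlier lower bound of this kind.

Three familiar devices enter the proofs. Pushing a Newton step into the interior to make the inequalities hold after finitely many steps goes back to Mayne, Polak and Heunis [10]. Building a function around a prescribed orbit is common in counterexamples for iterative methods; see, e.g., [9]. Counting the intervals covered by an oscillating map is the horseshoe argument of one-dimensional dynamics [11].

Throughout, $X$ is a real Hilbert space, finite-dimensional spaces carry the Euclidean norm, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin. We write $d(x,A)$ for the distance from $x$ to $A$, $e(A,B)=\sup_{x\in A}d(x,B)$ for the excess, and $a^+$ for the componentwise positive part. For a sequence $\xi=\{x_k\}$ we set $\|\xi\|_\infty=\sup_k\|x_k\|$ and denote its limit by $x_\infty$.

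## 2 Newton's method with nearly shortest steps

Put $f=(g,h)$ and $y=(p,q)$. We place the reference solution and parameter at the origin and omit inequalities that are inactive there, since they play no role locally.

**Standing assumptions:** *For some $L\ge1$, the function $f:\mathbb B_{1/L}\to\mathbb R^m\times\mathbb R^l$ satisfies $f(0)=0$, and its derivative is bounded by $L$ and Lipschitz with constant $L$. Moreover, $\|Dh(0)^*\nu\|\ge\|\nu\|/L$ for all $\nu$, and there is $v\in\mathbb B_1$ with $Dh(0)v=0$ and $Dg_i(0)v\ge1/L$ for all $i$. Either $g$ or $h$ may be absent.*

The conditions on $Dh(0)$ and $v$ are a quantitative form of the Mangasarian–Fromovitz condition. The letters $C$ and $\bar r$ denote positive constants that depend only on $L$ and may change from line to line.

Let $\mathcal N(y,u)$ be the set of solutions $x_{k+1}$ of (2) with $x_k=u$, and put
$$D(y,u)=d(u,\mathcal N(y,u)),\qquad R(y,u)=\big\|\big((g(u)-p)^+,\,h(u)-q\big)\big\| .$$

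**Definition 2.1.** *Let $0<\varepsilon\le1$. A point $x\in\mathcal N(y,u)$ is an $\varepsilon$-short successor of $u$ if $\|x-u\|\le(1+\varepsilon)D(y,u)$. We denote by $\Xi_\varepsilon(y,u)$ the set of sequences with $x_0=u$ in which each $x_{k+1}$ is an $\varepsilon$-short successor of $x_k$.*

If $x$ is such a successor and $x^*$ is the projection of $u$ onto $\mathcal N(y,u)$, then
$$\|x-x^*\|^2\le\|x-u\|^2-\|x^*-u\|^2\le3\varepsilon D(y,u)^2. \tag{4}$$

The next result is classical [13, 6]. We include the proof to fix notation and the dependence of the constants.

**Theorem 2.2** (convergence). *There are $\bar r$ and $C_0$ such that, for $r\le\bar r$ and $y,u\in\mathbb B_r$, every choice of $\varepsilon$-short successors starting from $u$ can be continued indefinitely, stays in $\mathbb B_{C_0r}$ and converges to a solution of (1). With $R_k=R(y,x_k)$,*
$$R_k/L\le D(y,x_k)\le CR_k,\qquad R_{k+1}\le CR_k^2,\qquad R_k\le(C_0r)^{2^k}, \tag{5}$$
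$$\sum_{i\ge k}\|x_{i+1}-x_i\|\le CR_k. \tag{6}$$

*Proof.* Near the origin, $Dh(u)^\dagger=Dh(u)^*(Dh(u)Dh(u)^*)^{-1}$ is bounded by $2L$ and Lipschitz. The vector $v(u)=v-Dh(u)^\dagger Dh(u)v$ is Lipschitz in $u$, and on a smaller ball
$$\|v(u)\|\le1,\qquad Dh(u)v(u)=0,\qquad Dg_i(u)v(u)\ge 1/(2L). \tag{7}$$
Therefore
$$u-Dh(u)^\dagger(h(u)-q)-2L(1+2L^2)R(y,u)\,v(u)\in\mathcal N(y,u),$$
which gives $D\le CR$.

Since $R(y,u)$ is the distance from $f(u)-y$ to $\mathbb R^m_-\times\{0\}$, every $x\in\mathcal N(y,u)\cap\mathbb B_{1/L}$ satisfies $R(y,u)\le L\|x-u\|$ and $R(y,x)\le\frac L2\|x-u\|^2$. This proves the first two relations in (5) as long as the iterates stay near the origin. As $R_0\le(L+1)r$, induction gives $R_{k+1}\le R_k/2$ and all remaining claims when $\bar r$ is small. $\square$

**Definition 2.3.** *A selection $u\mapsto\{x_k(u)\}\in\Xi_\varepsilon(0,u)$ is continuous if each $x_k(\cdot)$ is continuous. We denote by $\Lambda_f(r,\varepsilon)$ the infimum, over all continuous selections on $\mathbb B_r$, of the Lipschitz constant of $x_\infty(\cdot)$ on $\mathbb B_r$.*

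In particular, no selection is Lipschitz in the norm $\|\cdot\|_\infty$ with a constant smaller than $\Lambda_f(r,\varepsilon)$.

## 3 A Lipschitz selection theorem

We first construct one step. The inequalities are penalized, and the resulting point is then pushed into their interior.

**Lemma 3.1.** *There are $\bar r$ and $c_1>0$, depending only on $L$, such that for each $\varepsilon\in(0,1]$ one can assign to all $y,u\in\mathbb B_{\bar r}$ an $\varepsilon$-short successor $\Phi(y,u)$ with*
$$g_i(u)+Dg_i(u)(\Phi(y,u)-u)-p_i\le-c_1\varepsilon R(y,u)\quad\text{for all }i, \tag{8}$$
$$\|\Phi(y,u)-\Phi(y',u')\|\le C\max\Big\{1,\frac{\bar R}{\sqrt\varepsilon}\Big\}\|u-u'\|+\frac C{\sqrt\varepsilon}\|y-y'\|, \tag{9}$$
*where $\bar R=\max\{R(y,u),R(y',u')\}$.*

*Proof.* Let $F(x)=f(u)+Df(u)(x-u)-y$, with components $F_g$ and $F_h$. For $\mu\in(0,1]$, let $\tilde x$ be the minimizer of
$$\tfrac12\|x-u\|^2+\tfrac1{2\mu}\|F_g(x)^+\|^2\quad\text{subject to}\quad F_h(x)=0 .$$
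Comparison with the projection onto $\mathcal N(y,u)$ gives $\|\tilde x-u\|\le D$. The optimality condition is
$$\tilde x-u+Df(u)^*\pi=0,\qquad \pi=(\lambda,\nu),\quad\lambda=F_g(\tilde x)^+/\mu. \tag{10}$$
Pairing it with $v(u)$ and using (7), we get $\sum_i\lambda_i\le2LD\le C_1R$ with a constant $C_1\ge1$. Then (10) also gives $\|\nu\|\le CR$. Define
$$\mu=\frac{\varepsilon}{4L^2C_1},\qquad \Phi(y,u)=\tilde x-4LC_1\mu R\,v(u).$$
By (7), $F_h(\Phi)=0$, and each component of $F_g(\Phi)$ is at most $\mu C_1R-2\mu C_1R$. This is (8). Since $R\le LD$, we also have $\|\Phi-u\|\le(1+\varepsilon)D$.

To prove (9), mark the objects belonging to $(y',u')$ by primes, and put $\delta=\|u-u'\|$ and $\eta=\|y-y'\|$. If $\delta\ge\bar R$, then $\|\Phi-\Phi'\|\le\delta+C\bar R\le C\delta$. So let $\delta<\bar R$, and set
$$\Delta=\tilde x-\tilde x',\qquad\zeta=F(\tilde x')-F'(\tilde x').$$
Then
$$\|\zeta\|\le\eta+\tfrac L2\delta^2+L\delta\|\tilde x'-u'\|\le\eta+C\bar R\delta .$$
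Subtracting the two conditions (10) gives
$$\|Df(u)^*(\pi-\pi')+\Delta\|\le C\delta,\quad\text{and hence}\quad\|\nu-\nu'\|\le C(\|\lambda-\lambda'\|+\|\Delta\|+\delta).$$
The inequality $\|a^+-b^+\|^2\le\langle a^+-b^+,a-b\rangle$ and the relations $F_h(\tilde x)=F'_h(\tilde x')=0$ yield
$$\begin{aligned}\mu\|\lambda-\lambda'\|^2&\le\langle\pi-\pi',F(\tilde x)-F'(\tilde x')\rangle=\langle\pi-\pi',Df(u)\Delta+\zeta\rangle\\&\le-\|\Delta\|^2+C\delta\|\Delta\|+C(\|\lambda-\lambda'\|+\|\Delta\|+\delta)\|\zeta\|.\end{aligned}$$
By Young's inequality, $\|\Delta\|\le C\delta+C\|\zeta\|/\sqrt\mu$. The correction $4LC_1\mu R\,v(u)$ is Lipschitz in $(y,u)$ with constant $C$, so (9) follows. $\square$

**Theorem 3.2** (Lipschitz selection). *There are $\bar r$ and $C$, depending only on $L$, such that for $r\le\bar r$ and $\varepsilon\in(0,1]$ the mapping $\Xi_\varepsilon$ has a selection $\xi$ on $\mathbb B_r\times\mathbb B_r$ with*
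$$\|\xi(y,u)-\xi(y',u')\|_\infty\le C\,\Pi(Cr,\varepsilon)\Big(\|u-u'\|+\frac{\|y-y'\|}{\sqrt\varepsilon}\Big).$$
*In particular, $\Lambda_f(r,\varepsilon)\le C\,\Pi(Cr,\varepsilon)$.*

*Proof.* Put $\theta_k=(C_0r)^{2^k}$, where we may assume $\theta_0\le1/2$. Let $K$ be the first index with $\theta_K\le c_2\varepsilon$, where $c_2>0$ is fixed below. Define
$$x_{k+1}=\begin{cases}\Phi(y,x_k),&k\le K,\\ x_k-Dh(x_k)^\dagger(h(x_k)-q),&k>K.\end{cases}$$
If there are no equations, the second line means $x_{k+1}=x_k$.

The steps with $k>K$ are the shortest steps for the equations alone. By Theorem 2.2 for those equations, their total length is at most $CR_{K+1}\le CR_K^2$. Together with (8), this gives, for $k>K$,
$$g_i(x_k)+Dg_i(x_k)(x_{k+1}-x_k)-p_i\le-c_1\varepsilon R_K+CR_K^2 .$$
The right side is nonpositive if $c_2$ is small. These steps then satisfy (2) and are shortest for the full system. Thus $\{x_k\}\in\Xi_\varepsilon(y,u)$.

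Let $\{x'_k\}$ correspond to $(y',u')$, and put $\delta_k=\|x_k-x_k'\|$ and $\eta=\|y-y'\|$. For $k\le K$, (9) gives
$$\delta_{k+1}+\eta/\sqrt\varepsilon\le C\max\{1,\theta_k/\sqrt\varepsilon\}\,(\delta_k+\eta/\sqrt\varepsilon).$$
If $\theta_k\ge\sqrt\varepsilon$, the factor on the right is at most $(CC_0r)^{2^k}/\sqrt\varepsilon$. The number of indices $k\le K$ with $\theta_k<\sqrt\varepsilon$ is bounded in terms of $c_2$, because for such $k$ we have $\theta_{k+i}\le2^{2-2^i}\varepsilon$ for $i\ge1$. This proves the required bound for $\delta_0,\dots,\delta_{K+1}$.

For $k>K$ put $\Delta_k=x_{k+1}-x_k$, $e_k=h(x_k)-q$ and $n_k=\|e_k-e_k'\|$. Then
$$\Delta_k=-Dh(x_k)^\dagger e_k,\qquad e_{k+1}=\int_0^1\big(Dh(x_k+s\Delta_k)-Dh(x_k)\big)\Delta_k\,ds .$$
Since $\|e_k\|,\|e'_k\|\le\theta_k$, it follows that
$$\|\Delta_k-\Delta_k'\|\le C_2(n_k+\theta_k\delta_k),\qquad n_{k+1}\le C\theta_k(\delta_k+n_k).$$
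Hence $\delta_{k+1}+C_2n_{k+1}\le(1+C\theta_k)(\delta_k+C_2n_k)$. As $\sum\theta_k\le1$ and $n_{K+1}\le L\delta_{K+1}+\eta$, we obtain $\delta_k\le C(\delta_{K+1}+\eta)$ for all $k>K$. $\square$

## 4 A lower bound for all continuous selections

From now on $X=\mathbb R^2$, $x=(t,z)$ and $y=0$. We consider the systems
$$\gamma(t)+z^2+H(t,z)\le0,\qquad\gamma(t)+z^2-H(t,z)\le0,\qquad\text{where }\gamma(t)=\frac t{1-t}. \tag{11}$$
Here $H$ vanishes for $t\le0$, and $\nabla H$ is Lipschitz with constant one on $\mathbb B_{1/10}$.

Both functions in (11) are strongly convex on that ball, and the standing assumptions hold with $L=10$ and $v=(1,0)$. The constants $C$ are therefore absolute. The solution set is $\{\gamma(t)+z^2\le0\}$ for every such $H$, and
$$R(0,x)\le C(|t|+z^2). \tag{12}$$

Newton's map for $\gamma$ is $t\mapsto t^2$. Consequently $(T,Z)\in\mathcal N(0,x)$ if and only if $P+|Q|\le0$, where
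$$P=\gamma'(t)(T-t^2)+z^2+2z(Z-z),\qquad Q=H(x)+\nabla H(x)\cdot(T-t,Z-z).$$

The variable $t$ will serve as a clock. By choosing $H$ near a value $t=\tau$, we can force every $\varepsilon$-short step to apply, approximately, a prescribed map $\psi$ to $z$. The set $\mathcal N(0,x)$ is then a nearly flat wedge, and short steps must end close to its vertex.

**Lemma 4.1** (forced step). *The following holds for every sufficiently small absolute constant $c_0>0$. Let $0<a\le\tau\le c_0$, $\varepsilon\le a^2$ and $d=\tau-\tau^2$. Suppose that, in a neighborhood of $x=(t,z)$, the function $H$ is given by*
$$H(t,z)=a\Big(z+\frac{t-\tau}d\,\psi(z)\Big) \tag{13}$$
*with $\psi$ smooth, and that at $x$*
$$|t-\tau|\le a^2,\qquad|z|\le c_0a,\qquad|\psi(z)-z|\le c_0a\tau,\qquad|\psi'(z)|\le\tau/a .$$
*Then every $\varepsilon$-short successor $(T,Z)$ of $x$ satisfies $|T-\tau^2|\le a^2$ and*
$$|Z-\psi(z)|\le C\frac{\varepsilon\tau}a+C\frac{a^2}\tau\big(|\psi(z)|+|\psi'(z)|\,|\psi(z)-z|\big). \tag{14}$$

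*Proof.* The constants in this proof do not depend on $c_0$. Put $s=t-\tau$, and write $\psi,\psi'$ for the values at $z$. Direct computation gives
$$\begin{pmatrix}P\\Q/a\end{pmatrix}=M\begin{pmatrix}T-\tau^2\\Z-z\end{pmatrix}-\begin{pmatrix}\gamma'(t)(t^2-\tau^2)-z^2\\\psi-z\end{pmatrix},\qquad M=\begin{pmatrix}\gamma'(t)&2z\\\psi/d&1+s\psi'/d\end{pmatrix}.$$
We have $|\psi/d|\le4c_0a/\tau$ and $|s\psi'/d|\le2a$, so $M=I+O(c_0)$. Hence there is a unique point $x^*=(T^*,Z^*)$ at which $P=Q=0$.

For $S=T^*-\tau^2$ and $W=Z^*-z$, the two rows give
$$|S|\le4c_0a^2+2c_0a|W|,\qquad|W|\le2c_0a\tau+8c_0(a/\tau)|S| .$$
Thus $|S|\le5c_0a^2$ and $|W|\le3c_0a\tau$. The second row can also be written as
$$(1+s\psi'/d)(Z^*-\psi)=-\big(\psi S+s\psi'(\psi-z)\big)/d .$$
So $|Z^*-\psi|$ is bounded by the second term in (14).

Next write $x-x^*=\alpha\nabla P+\beta\nabla Q$, with gradients taken in $(T,Z)$. This means
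$$M^{\mathsf T}(\alpha,a\beta)^{\mathsf T}=(t-T^*,-W)^{\mathsf T}.$$
Since $t-T^*=\tau(1+O(c_0))$, we get $\alpha=\tau(1+O(c_0))$. The second row then gives $|a\beta|\le2(|W|+2|z|\alpha)=O(c_0a\tau)$. For small $c_0$ it follows that $\alpha\ge\tau/2$, $|\beta|\le\alpha/2$ and $\|x-x^*\|\le2\tau$.

Every $\hat x=(T,Z)\in\mathcal N(0,x)$ has $|Q|\le-P$, and therefore
$$\|\hat x-x\|^2-\|x^*-x\|^2\ge2\langle x^*-x,\hat x-x^*\rangle=-2(\alpha P+\beta Q)\ge\tau|P|/2 .$$
So $x^*$ is the projection of $x$. If $\hat x$ is $\varepsilon$-short, the left side is at most $12\varepsilon\tau^2$, whence $|Q|\le|P|\le24\varepsilon\tau$. From $M(\hat x-x^*)=(P,Q/a)^{\mathsf T}$ we obtain
$$|Z-Z^*|\le C\varepsilon\tau/a,\qquad|T-T^*|\le|P|+2|z||Z-Z^*|\le C\varepsilon\tau\le Cc_0a^2 .$$
Both claims follow. $\square$

The next lemma controls the iteration after the last forced step. We fix $c_0$ so small that both lemmas hold.

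**Lemma 4.2** (free steps). *Let $0<a\le c_0$, $a^2\le\tau_0\le c_0$ and $\tau_k=\tau_0^{2^k}$. Let $\{(t_k,z_k)\}$ be an $\varepsilon$-short sequence with $|t_0-\tau_0|\le a^2$ and $|z_0|+\sqrt\varepsilon\le c_0a/2$. Suppose that $H$ vanishes near the strips $|t-\tau_k|\le a^2$ for $0\le k<N$, where $N\le\infty$. Then*
$$|z_\infty-z_0|\le C(|z_0|+\sqrt\varepsilon)\tau_0+C(\tau_N+a^2),$$
*and the last term is absent if $N=\infty$.*

*Proof.* Put $D_k=D(0,x_k)$. By (6) and (12), $\sum D_k\le C\tau_0$. We show by induction that, for finite $k\le N$,
$$|t_k-\tau_k|\le a^2,\qquad|z_k|+\sqrt\varepsilon\le2(|z_0|+\sqrt\varepsilon). \tag{15}$$

Suppose that (15) holds up to some $k<N$. Then $\mathcal N(0,x_k)$ is the half-plane $P\le0$, with normal $(\gamma'(t_k),2z_k)$. By (4),
$$|z_{k+1}-z_k|\le C(|z_k|+\sqrt\varepsilon)D_k . \tag{16}$$
Since $\prod(1+CD_i)\le2$ for small $c_0$, the second inequality in (15) holds for $k+1$.

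If $x_k$ is a solution, then $t_{k+1}=t_k\le0$, so $|t_{k+1}-\tau_{k+1}|\le|t_k-\tau_k|$. Otherwise the successor lies within $\varepsilon D_k$ of the line $P=0$, and
$$|t_{k+1}-t_k^2|\le C\big(\varepsilon D_k+z_k^2+|z_k||z_{k+1}-z_k|\big)\le Cc_0a^2 .$$
Also $|t_k^2-\tau_k^2|\le3c_0a^2$. This completes the induction for small $c_0$.

Now sum (16) over $k<N$. If $N$ is finite, the remaining steps have total length at most $C(\tau_N+a^2)$, by (6), (12) and (15). $\square$

The errors allowed by (14) will be much larger than the distances between the starting points that we compare. We therefore cannot follow two sequences chosen in advance. Continuity is used instead to find a suitable pair.

**Lemma 4.3** (covering). *Let $\sigma>0$, $I=[-\pi\sigma/2,\pi\sigma/2]$ and $G=\sigma(\pi/2+\pi\mathbb Z)$. Let $n\ge1$, let $\phi_0,\dots,\phi_n:I\to\mathbb R$ be continuous with $\phi_0$ the identity, and let $\rho_0,\dots,\rho_{n-1}\ge4\pi\sigma$. Suppose that, for $k<n$,*
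$$|\phi_{k+1}(z)-\phi_{k+1}(z')|\ge\rho_k$$
*whenever $\phi_k(z)$ and $\phi_k(z')$ are adjacent points of $G$. Then every function $\phi$ with $|\phi-\phi_n|\le\rho_{n-1}/4$ on $I$ has Lipschitz constant at least $\prod_{k<n}\rho_k/(2\pi\sigma)$.*

*Proof.* Call a subinterval of $I$ a $k$-interval if $\phi_k$ maps its endpoints to adjacent points of $G$. The interval $I$ is a $0$-interval.

On a $k$-interval $J$ with $k<n$, the function $\phi_{k+1}$ crosses at least $\rho_k/(\pi\sigma)-2\ge\rho_k/(2\pi\sigma)$ consecutive cells of $G$. The first times at which it reaches the successive grid points delimit that many nonoverlapping $(k+1)$-intervals. One of them has length at most $2\pi\sigma|J|/\rho_k$.

Hence there is an $(n-1)$-interval of length at most $\pi\sigma\prod_{k<n-1}(2\pi\sigma/\rho_k)$. The values of $\phi$ at its endpoints differ by at least $\rho_{n-1}/2$. $\square$

We can now prove the main result.

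**Theorem 4.4** (sharp lower bound). *There are absolute constants $c_*,\bar r>0$ such that, for every $r\le\bar r$ and $\varepsilon\in(0,1]$, some system of the form (11) satisfies*
$$\Lambda_f(r,\varepsilon)\ge\Pi(c_*r,\varepsilon).$$
*Consequently, for each $L\ge10$, all sufficiently small $r$ and all $\varepsilon\in(0,1]$,*
$$\Pi(c_*r,\varepsilon)\le\sup_f\Lambda_f(r,\varepsilon)\le C\,\Pi(Cr,\varepsilon),$$
*where the supremum is over all systems satisfying the standing assumptions with constant $L$.*

*Proof.* Let $c\le\min\{c_0/4,1/(4\pi)\}$ be a small absolute constant, and set
$$b=\sqrt\varepsilon,\quad a=b/c,\quad w=a/c,\quad\sigma=a^2,\quad\tau_k=(r/2)^{2^k},\quad d_k=\tau_k-\tau_k^2 .$$
Let $K$ be the number of indices with $\tau_k\ge a/c^2$, and put $c_*=c^3/2$. Since $(c_*r)^{2^k}\le c^3\tau_k$,
$$\Pi(c_*r,\varepsilon)\le\prod_{k<K}\frac{c^3\tau_k}{\sqrt\varepsilon}. \tag{17}$$
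If $K=0$, take $H=0$. Every selection has $x_\infty(u)=u$ on the solution set, so $\Lambda_f\ge1$. Assume from now on that $K\ge1$.

*Construction.* Fix a $C^\infty$ function $\chi$ equal to one on $[-2,2]$ and supported in $[-3,3]$. For $k<K$, with $s=t-\tau_k$, define
$$H_k(t,z)=a\Big[z\Big(1+\frac s{d_k}\Big)\chi\Big(\frac sw\Big)+\frac{b\tau_k}{d_k}\,s\,\sin\Big(\frac z\sigma\Big)\chi\Big(\frac s\sigma\Big)\Big]\chi\Big(\frac zw\Big). \tag{18}$$
We have $\sigma\le w\le c\tau_k$, so the supports are disjoint and lie in $\{t>0\}$. The first derivatives of $H_k$ are bounded by $Ca$. The second derivatives are bounded by $C(a/w+ab/\sigma)=2Cc$. For small $c$, the function $H=\sum_{k<K}H_k$ is therefore allowed in (11).

Near the rectangle $|t-\tau_k|\le a^2$, $|z|\le b$, the function $H$ has the form (13) with
$$\psi_k(z)=z+b\tau_k\sin(z/\sigma).$$
Here $|\psi_k(z)-z|\le ca\tau_k$ and $|\psi_k'|\le1+c\tau_k/a\le\tau_k/a$.

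*Behavior of all short sequences.* Let $\{(t_k,z_k)\}$ be any $\varepsilon$-short sequence starting on the segment $\{\tau_0\}\times I\subset\mathbb B_r$, with $I$ as in Lemma 4.3. We claim that
$$|t_k-\tau_k|\le a^2,\qquad|z_k|\le b\qquad(k\le K), \tag{19}$$
$$|z_{k+1}-z_k-b\tau_k\sin(z_k/\sigma)|\le b\tau_k/4\qquad(k<K). \tag{20}$$
The inequalities (19) hold for $k=0$. If they hold for some $k<K$, then Lemma 4.1 applies. The right side of (14) is at most
$$Cb\tau_k\big(c+(a/\tau_k)^2+a\big)\le Ccb\tau_k,$$
which gives (20) for small $c$. The lemma also gives the first inequality in (19) for $k+1$. The second follows, for small $\bar r$, from
$$|z_{k+1}|\le\pi\sigma/2+2b\sum_{i\le k}\tau_i\le b.$$

We have $\tau_K=\tau_{K-1}^2\ge a^2$, and $H$ vanishes near $\{t\le2\tau_K\}$. Lemma 4.2, applied from index $K$ with $N=\infty$, gives for small $\bar r$
$$|z_\infty-z_K|\le Cb\tau_K\le b\tau_{K-1}/4 . \tag{21}$$

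*Conclusion.* Take any continuous selection, and let $\phi_k(z)$ be the second coordinate of its $k$-th iterate starting from $(\tau_0,z)$. Put $\rho_k=b\tau_k$. For $k<K$ we have $\rho_k/\sigma=c\tau_k/a\ge1/c\ge4\pi$.

At adjacent points of $G$ the function $\sin(z/\sigma)$ takes the values $1$ and $-1$. By (20), the next values of the second coordinate then differ by at least $2\rho_k-\rho_k/2-\pi\sigma\ge\rho_k$. Lemma 4.3 and (21) show that the Lipschitz constant of $x_\infty$ is at least
$$\prod_{k<K}\frac{b\tau_k}{2\pi\sigma}=\prod_{k<K}\frac{c^2\tau_k}{2\pi\sqrt\varepsilon}. \tag{22}$$
By (17), this is at least $\Pi(c_*r,\varepsilon)$. The upper bound is Theorem 3.2. $\square$

## 5 Fixed systems and smooth data

The system in Theorem 4.4 depends on $\varepsilon$. To remove this dependence we use a separate orbit of $t\mapsto t^2$ for each tolerance $\varepsilon_n=2^{-n}$. For $n\ge2$ and $k\ge0$, put
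$$\tau_{n,k}=\exp\big(-2^k(1+1/n)\big),\qquad J_{n,k}=\Big\{t>0:\ \Big|\log\frac t{\tau_{n,k}}\Big|<\frac1{4n^2}\Big\}.$$
The intervals $J_{n,k}$ are pairwise disjoint, and $J_{n,k}$ contains every $t$ with $|t-\tau_{n,k}|\le\tau_{n,k}/(10n^2)$. We also use the fact that $\Lambda_f(r,\varepsilon)\ge\Lambda_f(r,\varepsilon_n)$ when $\varepsilon\le\varepsilon_n$.

**Theorem 5.1** (one system for all tolerances). *There is a system of the form (11) such that, for every sufficiently small fixed $r>0$,*
$$\Lambda_f(r,\varepsilon)=(1/\varepsilon)^{\frac12\log_2\log(1/\varepsilon)+O(1)}\qquad\text{as }\varepsilon\to0 .$$
*The term $O(1)$ may depend on $r$.*

*Proof.* For each large $n$, define $a,b,w,\sigma$ as in the proof of Theorem 4.4 with $\varepsilon=\varepsilon_n$, and take $\tau_k=\tau_{n,k}$. Let $K$ be the number of indices with $\tau_k\ge\sqrt w$. Then $K=\log_2n+O(1)$, and $\tau_k\ge a/c^2$ for $k<K$. Since $\sqrt w=o(n^{-2})$, the function (18) is supported in $J_{n,k}\times\mathbb R$.

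Let $H$ be the sum of these functions over all large $n$ and all $k<K$. The supports are disjoint and the series converges in $C^1$. The gradient of each partial sum is Lipschitz with constant one. So $H$ is allowed in (11).

Fix $r$ and start on $\{\tau_{k_0}\}\times I$, where $k_0$ is the first index with $\tau_{k_0}\le r/2$. This index is bounded as $n\to\infty$. The proof of (19) and (20) applies without change from index $k_0$ on.

Let $N$ be the first index $k\ge K$ with $\tau_k<10n^2a^2$. For $K\le k<N$, the strip $|t-\tau_k|\le a^2$ lies in $J_{n,k}\times\mathbb R$, where $H=0$. Lemma 4.2 gives
$$|z_\infty-z_K|\le Cb\tau_K+Cn^2a^2 .$$
Since $b\tau_{K-1}\ge ca^{3/2}$, the right side is at most $b\tau_{K-1}/4$ for large $n$.

Thus the lower bound (22) holds with the product taken over $k_0\le k<K$. As $\prod_{k<K}\tau_k\ge\tau_K\ge w\ge\sqrt{\varepsilon_n}$, we get
$$\log_2\Lambda_f(r,\varepsilon_n)\ge\tfrac12n\log_2n-O(n).$$
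This proves the lower bound for all $\varepsilon\in(\varepsilon_{n+1},\varepsilon_n]$. The upper bound follows from Theorem 3.2 and (3). $\square$

The third derivatives of (18) are unbounded as $\varepsilon\to0$, so one might expect more smoothness to restore a polynomial bound. It does not. An oscillation can be introduced with a very small amplitude and then magnified over several steps.

**Theorem 5.2** (smooth data). *Let $\omega(\varepsilon)=o(\log\log(1/\varepsilon))$ as $\varepsilon\to0$. There is a system of the form (11), with $H$ of class $C^\infty$, such that for every sufficiently small fixed $r>0$*
$$\Lambda_f(r,\varepsilon)\ge(1/\varepsilon)^{\omega(\varepsilon)}\qquad\text{for all sufficiently small }\varepsilon .$$

*Proof. Construction.* For integers $j\ge2$ and large $n$, put $\tau_k=\tau_{n,k}$, $d_k=\tau_k-\tau_k^2$, and
$$a=\varepsilon_n^{1/(2j+3)},\quad w=e^{-\sqrt n},\quad\sigma=a^2,\quad\rho=a^{3/2},\quad\lambda=a^{-1/4},\quad B=\rho\lambda^{-8j}=a^{2j+3/2}.$$
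Let $\ell=8j+1$, and let $K$ be the largest multiple of $\ell$ with $\tau_{K-1}\ge\sqrt w$. For $\ell\le k<K$ define
$$\psi_k(z)=\begin{cases}B\sin(z/\sigma)&\text{if }\ell\text{ divides }k,\\\lambda z&\text{otherwise,}\end{cases}\qquad H_k=a\Big(z+\frac{t-\tau_k}{d_k}\psi_k(z)\Big)\chi\Big(\frac{t-\tau_k}w\Big).$$
For large $n$, $H_k$ is supported in $J_{n,k}\times\mathbb R$. On $|z|\le1$, the derivatives of $\psi_k$ of order at most $j$ are bounded by $\lambda$. Those of $H_k$ are therefore bounded by $A_ja^{3/4}w^{-j}$, where $A_j$ depends only on $j$.

For each fixed $j$, the following hold for all large $n$:
$$A_ja^{3/4}w^{-j}\le n^{-2},\qquad a\le w^2,\qquad j\sqrt a\le n^{-3},\qquad j^2\le\log n,$$
$$\omega(\varepsilon)\le\frac{\log n}{800j^2}\quad\text{for }\varepsilon\in(\varepsilon_{n+1},\varepsilon_n].$$
Choose $j=j_n\to\infty$ so slowly that they still hold for all large $n$. Let $H$ be the sum of the resulting functions over these $n$ and over $\ell\le k<K$. On $|z|\le1$ the series converges with all derivatives. Hence $H$ is of class $C^\infty$ and is allowed in (11).

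*One cycle.* Let $n$ be large and consider an $\varepsilon_n$-short sequence. Suppose that $\ell$ divides $k$, $\ell\le k<K$, and
$$|t_k-\tau_k|\le a^2,\qquad|z_k|\le2\rho . \tag{23}$$
We claim that, for $0\le i\le8j$, we have $|t_{k+1+i}-\tau_{k+1+i}|\le a^2$ and
$$\big|z_{k+1+i}-\lambda^iB\sin(z_k/\sigma)\big|\le C(i+1)\sqrt a\,\lambda^iB\le\lambda^iB/4 . \tag{24}$$

All values of $\tau$ used in the cycle are at least $\sqrt w\ge a^{1/4}$. The hypotheses of Lemma 4.1 on $z$ and $\psi$ therefore hold for large $n$ whenever $|z|,|\psi(z)|\le2\rho$. The first term in (14) is at most $C\varepsilon_n/a=C\sqrt a\,B$.

In the first step of the cycle, the second term in (14) is at most
$$Ca^{7/4}(B+B\rho/\sigma)\le C\sqrt a\,B .$$
This proves the claim for $i=0$. If it holds for some $i<8j$, then $|z_{k+1+i}|\le2\lambda^iB$. The lemma applies again, and the second term in (14) is at most
$$Ca^{7/4}\lambda^{i+2}B\le C\sqrt a\,\lambda^{i+1}B .$$
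So each step adds at most $C\sqrt a$ to the error measured relative to $\lambda^iB$. Since $j\sqrt a\to0$, the claim follows.

For $i=8j$, (24) reads
$$|z_{k+\ell}-\rho\sin(z_k/\sigma)|\le\rho/4 . \tag{25}$$
In particular, (23) holds at $k+\ell$.

*Conclusion.* For large $n$, the segment $\{\tau_\ell\}\times I$ lies in $\mathbb B_r$. Number the iterates starting on it from index $\ell$. Then (23) holds initially, so (25) holds for every cycle. As in the preceding proof, Lemma 4.2 gives
$$|z_\infty-z_K|\le C\rho\tau_K+Cn^2a^2\le\rho/4 .$$

For any continuous selection, apply Lemma 4.3 to $z_\ell,z_{2\ell},\dots,z_K$, with every $\rho_k$ equal to $\rho$. For large $n$, the number of cycles is at least $(\log_2n)/(2\ell)-3\ge(\log n)/(20j)$. Each cycle contributes the factor
$$\rho/(2\pi\sigma)\ge a^{-1/4}\ge\varepsilon_n^{-1/(20j)}.$$
For $\varepsilon\in(\varepsilon_{n+1},\varepsilon_n]$ we have $\varepsilon\ge\varepsilon_n^2$, and so
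$$\Lambda_f(r,\varepsilon)\ge\varepsilon_n^{-(\log n)/(400j^2)}\ge\varepsilon^{-(\log n)/(800j^2)}\ge\varepsilon^{-\omega(\varepsilon)}.\qquad\square$$

We now return to the set-valued form of stability studied in [1].

**Corollary 5.3.** *For the systems of Theorems 4.4, 5.1 and 5.2, the lower bounds proved for $\Lambda_f(r,\varepsilon)$ also hold for every $\kappa$ such that, in the supremum norm,*
$$e\big(\Xi_\varepsilon(0,u),\Xi_\varepsilon(0,u')\big)\le\kappa\|u-u'\|\qquad\text{for all }u,u'\in\mathbb B_r .$$

*Proof.* Each of the three proofs uses only the restriction of a selection to one segment in $\mathbb B_r$. Divide that segment into $N$ equal parts. Choose elements of $\Xi_\varepsilon$ successively at the division points so that their linear interpolation is Lipschitz with constant $\kappa+1/N$. By the Arzelà–Ascoli theorem and a diagonal argument, along a subsequence each component converges uniformly to a $\kappa$-Lipschitz function $x_k(\cdot)$.

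The mapping $\mathcal N(0,\cdot)$ has closed graph. The function $D(0,\cdot)$ is upper semicontinuous, because a point of $\mathcal N(0,u)$ moved slightly in the direction $(-1,0)$ satisfies both linearized inequalities strictly. Hence $\{x_k(\cdot)\}$ is a continuous selection of $\Xi_\varepsilon(0,\cdot)$ on the segment. Its limit $x_\infty(\cdot)$ is $\kappa$-Lipschitz, so the lower bounds apply to $\kappa$. $\square$

Two questions remain open. Our examples use cutoff functions, and we do not know whether $\Lambda_f(r,\varepsilon)$ is polynomially bounded in $1/\varepsilon$ when $f$ is analytic. Also, Lemma 4.3 needs continuity of the intermediate iterates. We do not know the optimal Lipschitz constant of the limit when those iterates may be discontinuous in the starting point.
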